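\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{meth}{Method}
\newcommand{\oa}{\mathrm{OA}(N,k,2,t)}
\newcommand{\Giso}{G^{\rm iso}(k,2)}
\newcommand{\God}{G(k)^{\rm OD}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\vv}{\mathbf{v}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\title{Bounds on the size of a symmetric ILP for classifying two-symbol orthogonal arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
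\maketitle

\begin{abstract}
Geyer, Bulutoglu, and Ryan [Discrete Optimization 32 (2019), 93--119] classify orthogonal arrays $\oa$ by applying isomorphism pruning to an integer linear program (ILP) with $2^k$ variables. The solutions of this ILP are in bijection with the arrays up to row order, and the symmetries of the arrays permute its variables. We ask how small an ILP with these two properties can be. Fix $t\geq2$, let $\ell=\max\{2,\log_2(N/k^{\lfloor t/2\rfloor})\}$, and let $V=\sum_{i\leq\ell}\binom ki$. We prove that the least number of variables is $V^{1+o(1)}$ when $k$ and $\ell$ tend to infinity and $N$ is a power of $2$. The lower bound allows non-linear encodings and affine group actions, so it cannot be avoided by using slack variables. For every $N$, we also construct such an ILP in which the numbers of variables and constraints are both $V^{O(1)}$. This is polynomial in $k$ when $N$ is within a constant factor of Rao's bound, as it is for Hadamard matrices. The sharp upper bound rests on a uniqueness theorem: an $\oa$ is determined by its $J$-characteristics of order at most $\ell+O(\sqrt{\ell\log\ell})$. The leading term $\ell$ is best possible when $N$ is a power of $2$ and $\ell\leq k/2$.
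\end{abstract}

\section{Introduction}\label{sec:intro}

An orthogonal array $\oa$ is an $N\times k$ array with entries in $\{-1,1\}$ whose restriction to any $t$ columns contains all $2^t$ possible rows equally often. Its \emph{frequency vector} is the function $\mu$ on $\Omega=\{-1,1\}^k$ that counts the occurrences of each row. Let $\OO=\OO(N,k,t)$ be the set of these frequency vectors. Column permutations and sign changes of columns generate a group $\Giso$ that acts on $\OO$. For even $t$, the larger group $\God$ of OD-equivalence operations also acts on $\OO$~\cite{GBR}; its definition is recalled in Section~\ref{sec:OA}. Let $G=\God$ if $t$ is even and $G=\Giso$ if $t$ is odd.

The set $\OO$ is the solution set of an integer linear program (ILP) with the $2^k$ variables $\mu(x)$~\cite{BM}. Geyer, Bulutoglu, and Ryan~\cite{GBR} showed that $G$ is contained in the symmetry group of its linear programming (LP) relaxation. They then obtained one array from each $G$-orbit directly from Margot's branch-and-bound (B\&B) with isomorphism pruning algorithm~\cite{Margot}. Their computations reach $k=11$, and the recent parallel version of the method~\cite{Bul26} uses the same $2^k$ variables. The smaller ILPs that have been used give up part of the group. This happens when variables are eliminated~\cite{GBRo} and when arrays are built one column at a time~\cite{BR}. The following definition describes the ILPs that keep all of it.

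\begin{defn}\label{def:sym}
A \emph{symmetric formulation} of $\oa$ consists of an ILP with objective function $0$, an action of $G$ on its variables that permutes its constraints, and a bijection $\pi$ from its solutions to $\OO$ such that $\pi(g\xi)=g\pi(\xi)$ for every $g\in G$ and every solution $\xi$. The least number of variables in a symmetric formulation is denoted by $\nu(N,k,t)$.
\end{defn}

The orbits of solutions of a symmetric formulation correspond exactly to the classes of arrays, so no further isomorph rejection is needed after isomorphism pruning. The map $\pi$ need not be linear.

Throughout the paper, $2\leq t\leq k$, logarithms are to base $2$, $[k]=\{1,\ldots,k\}$, and
\[
h=\lfloor t/2\rfloor,\qquad
\ell=\max\Bigl\{2,\ \log\frac{N}{k^h}\Bigr\},\qquad
V(k,a)=\sum_{0\leq i\leq a}\binom ki .
\]
Rao's bound states that $N\geq V(k,h)$ if an $\oa$ exists~\cite{HSS}. Thus, for fixed $t$, the number $2^\ell$ is within a constant factor of the ratio of $N$ to this bound. Constants in $O_t(\cdot)$ depend only on $t$.

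We prove that, for fixed $t$,
\begin{equation}\label{eqn:main}
\nu(N,k,t)=V(k,\ell)^{1+o(1)}\quad\text{as $k,\ell\to\infty$ with $N$ a power of $2$}.
\end{equation}
The upper bound in~(\ref{eqn:main}) holds for all $N$, but it places no limit on the number of constraints. We therefore also give, for all $N$, an explicit symmetric formulation with $V(k,\ell)^{O_t(1)}$ variables and constraints. It has polynomial size when $N=O(k^h)$.

Both constructions use $J$-characteristics, i.e., sums over the rows of products of columns. All $2^k$ of them together determine an array up to row order~\cite{ST}. Those of order at most $\lfloor\log N\rfloor+1$ already do so, because a non-zero function on $\Omega$ that is orthogonal to all polynomials of degree at most $r$ has at least $2^{r+1}$ non-zero values~\cite{FP}; see~\cite{CM} for a related result on mixtures of subcubes. Since $N>k$, this never gives polynomially many variables. We replace $\log N$ by $\ell+O_t(\sqrt{\ell\log\ell})$, which is bounded near Rao's bound.

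The closest results to this that we know concern tensor decomposition. Following Barak, Kelner, and Steurer~\cite{BKS}, Ma, Shi, and Steurer~\cite[Theorems 1.5 and 1.6]{MSS} approximately recover unit vectors $\mathbf a_i$ with $\|\sum_i\mathbf a_i\mathbf a_i^\top\|\leq\sigma$ from moments of order proportional to $1+\log\sigma$. Their constant of proportionality depends on the accuracy required and, in the first of these theorems, on the separation of the vectors. We borrow the idea of localizing with powers of an inner product. However, two rows of an orthogonal array may differ in a single column, and~(\ref{eqn:main}) requires exact recovery with leading constant $1$. Lower bounds derived from symmetry go back to Yannakakis~\cite{Yan}, and Fawzi, Saunderson, and Parrilo~\cite{FSP} use representation theory for this purpose. Those bounds concern convex sets that project linearly onto a given polytope, so they do not cover Definition~\ref{def:sym}.

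In Section~\ref{sec:OA}, we describe the action of $G$ on $J$-characteristics. In Section~\ref{sec:unique}, we prove the uniqueness theorem. Section~\ref{sec:method} gives the explicit formulation. In Section~\ref{sec:lower}, we prove the lower bound and deduce~(\ref{eqn:main}). Section~\ref{sec:conclusion} discusses what remains open.

\section{Orthogonal arrays and their $J$-characteristics}\label{sec:OA}

For $S\subseteq[k]$, let $\chi_S(x)=\prod_{i\in S}x_i$. Let
\[
\CC_a=\{\pm\chi_S\ |\ S\subseteq[k],\ |S|\leq a\},
\]
and let $P_a$ be the real span of $\CC_a$. This is the space of functions on $\Omega$ of degree at most $a$. For $f,\phi:\Omega\to\mathbb R$, put
\[
J_\phi(f)=\sum_{x\in\Omega}\phi(x)f(x),\qquad J_S(f)=J_{\chi_S}(f).
\]
We call $J_S(f)$ a \emph{$J$-characteristic of order $|S|$}. An array has strength $t$ exactly when its $J$-characteristics of orders $1,\ldots,t$ vanish~\cite{ST}. Hence, $\OO$ is the solution set of
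\begin{equation}\label{ilp:freq}
\sum_{x\in\Omega}\mu(x)=N,\qquad
J_\phi(\mu)=0\ \text{ for }\phi\in\CC_t\setminus\{\pm1\},\qquad
\mu\geq0,\quad \mu\in\mathbb Z^\Omega .
\end{equation}

Let $R_i$ be the permutation of $\Omega$ that keeps $x_i$ and replaces $x_j$ by $x_ix_j$ for each $j\neq i$. The group $\God$ is generated by $\Giso$ and $R_1,\ldots,R_k$. It acts on functions by $gf=f\circ g^{-1}$. This action respects products and negation, and
\begin{equation}\label{eqn:equiv}
J_{g\phi}(g\mu)=J_\phi(\mu).
\end{equation}
The group $\Giso$ permutes every $\CC_a$. Moreover, $\chi_S\circ R_i=\chi_S\,x_i^{|S\setminus\{i\}|}$, so $R_i$ can change an order only from $2j-1$ to $2j$ or back. Hence, $G$ permutes $\CC_t$ and every $\CC_a$ with $a$ even. In particular, ILP~(\ref{ilp:freq}) is a symmetric formulation, as shown in~\cite{GBR}.

The following parameters are used in the next two sections:
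\[
W=\max\Bigl\{2,\ \frac{2\,(2h-1)!!\,N}{k^h}\Bigr\},\qquad
L=\lceil\log W\rceil+2h+1,\qquad
d=(2h+2)L .
\]
Then $L\geq4$, $\log W\leq\ell+O_t(1)$, and $d$ is an even integer with $d=O_t(\ell)$. For $x,y\in\Omega$, let $\rho(x,y)=\frac1k\sum_ix_iy_i$. The normalized Hamming distance is $\delta(x,y)=(1-\rho(x,y))/2$.

\begin{lem}\label{lem:moment}
If $\mu,\mu'\in\OO$ and $x\in\Omega$, then $\sum_y(\mu(y)+\mu'(y))\rho(x,y)^{2h}\leq W$.
\end{lem}
\begin{proof}
The function $\rho(x,\cdot)^{2h}$ lies in $P_t$. By~(\ref{ilp:freq}), its sum over the rows of an $\oa$ is $N$ times its mean on $\Omega$. This mean is $k^{-2h}$ times the number of $2h$-tuples from $[k]$ in which every index occurs an even number of times. Each such tuple arises by pairing the $2h$ positions and assigning an index to each pair. So, there are at most $(2h-1)!!\,k^h$ of them.
\end{proof}

\section{The $J$-characteristics that determine an $\oa$}\label{sec:unique}

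In this section, we prove the following theorem.

\begin{thm}\label{thm:unique}
Let $\mu,\mu'\in\OO$ have the same $J$-characteristics of all orders at most
\[
r^*=\log W+9\sqrt{hL\log L}+16h\log L .
\]
Then $\mu=\mu'$. Moreover, $r^*\leq\ell+O_t(\sqrt{\ell\log\ell})$.
\end{thm}

The proof has two steps. Lemma~\ref{lem:isolate} finds $O(L^2)$ columns that detect $\mu-\mu'$ once it has been localized near a suitable row. Lemma~\ref{lem:descent} then reduces the number of columns. The halving argument in the first step follows partial identification~\cite{WY}. Treating near and far points separately, and bounding Fourier coefficients of sparse functions from below, are also themes of~\cite{LZ}.

A \emph{subcube of codimension $j$} is a subset of $\Omega$ obtained by fixing $j$ coordinates. Its indicator function lies in $P_j$. We write $x_S$ for the restriction of $x$ to $S$.

\begin{lem}\label{lem:isolate}
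Let $f:\Omega\to\mathbb Z$ be non-zero, and let $\sum_y|f(y)|\rho(z,y)^{2h}\leq W$ for all $z\in\Omega$. Then there exist $x\in\Omega$ with $f(x)\neq0$ and $S\subseteq[k]$ with $|S|\leq5L^2$ such that
\[
\sum_{y\neq x,\ y_S=x_S}|f(y)|\rho(x,y)^{2h}\leq\frac12 .
\]
\end{lem}
\begin{proof}
Let $\Gamma$ be the support of $f$. Pick $x^{(0)}\in\Gamma$, and let $\Gamma_0=\{y\in\Gamma\ |\ \delta(x^{(0)},y)\leq1/4\}$. On $\Gamma_0$, we have $|f|\geq1$ and $\rho(x^{(0)},\cdot)\geq1/2$. Hence, $|\Gamma_0|\leq4^hW\leq2^{L-1}$.

Starting from $Q_0=\Omega$, we construct subcubes $Q_j$ of codimension $j$ and points $x^{(j)}\in Q_j\cap\Gamma_0$ with
\[
|Q_j\cap\Gamma_0|\leq2^{L-1-j},\qquad \delta(x^{(0)},x^{(j)})\leq\frac j{4L}.
\]
The first inequality forces $j\leq L-1$. Suppose that some $y\in Q_j\cap\Gamma$ other than $x^{(j)}$ satisfies $\delta(x^{(j)},y)\leq1/(4L)$. Then $\delta(x^{(0)},y)\leq(j+1)/(4L)\leq1/4$, so $y\in\Gamma_0$. Split $Q_j$ along a coordinate in which $x^{(j)}$ and $y$ differ. Let $Q_{j+1}$ be a half that contains at most half of $Q_j\cap\Gamma_0$, and let $x^{(j+1)}$ be whichever of $x^{(j)}$ and $y$ lies in it. Both inequalities are preserved.

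The process ends with a subcube $Q$ of codimension less than $L$ and a point $x\in Q\cap\Gamma$ such that $\delta(x,y)>1/(4L)$ for all other $y\in Q\cap\Gamma$. Draw $4L^2$ coordinates uniformly and independently. Each such $y$ agrees with $x$ on all of them with probability at most
\[
\Bigl(1-\frac1{4L}\Bigr)^{4L^2}\leq2^{-L}\leq\frac1{2W}.
\]
So, for some draw, the sum of $|f(y)|\rho(x,y)^{2h}$ over the points $y$ that agree is at most $1/2$. Let $S$ consist of the drawn coordinates and those fixed in $Q$.
\end{proof}

For $g:\Omega\to\mathbb R$ and $S\subseteq[k]$, the \emph{marginal} $g_S$ is the function on $\{-1,1\}^S$ given by $g_S(z)=\sum_{y_S=z}g(y)$. We use Bonami's inequality~\cite[Chapter 9]{OD}: a function $v$ of degree at most $j$ on a cube with the uniform probability measure satisfies $\|v\|_4\leq3^{j/2}\|v\|_2$.

\begin{lem}\label{lem:descent}
Let $n,R\geq1$, let $g:\Omega\to\mathbb R$ have at most $n$ non-zero values, and let $|S|\leq R$. Then there exists $U\subseteq S$ such that $|U|<\log(4n)$ and
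\[
|J_U(g)|\geq(2n)^{-1-\frac32\log R}\,\max_z|g_S(z)| .
\]
\end{lem}
\begin{proof}
We may assume that $g_S\neq0$. For $T\subseteq S$, let $\theta(T)=|T|-\log(4n)$ and $\sigma(T)=\sum_zg_T(z)^2$. Parseval's identity and the Cauchy--Schwarz inequality give
\begin{equation}\label{eqn:parseval}
\sum_{U\subseteq T}J_U(g)^2=2^{|T|}\sigma(T),\qquad J_T(g)^2\leq n\,\sigma(T).
\end{equation}

Suppose that $\sigma(T)>0$ and $\theta(T)\geq0$, and let $j=\lfloor\theta(T)/4\rfloor$. The function $u=g_T\chi_T$ on $\{-1,1\}^T$ has support of measure at most $\alpha=n2^{-|T|}$, and $9^j\alpha\leq16^j\alpha\leq1/4$. Let $v$ be the orthogonal projection of $u$ onto the functions of degree at most $j$. By the inequalities of H\"older and Bonami,
\[
\|v\|_2^2=\langle u,v\rangle\leq\|u\|_{4/3}\|v\|_4\leq\alpha^{1/4}3^{j/2}\|u\|_2\|v\|_2 .
\]
Hence, $\|v\|_2^2\leq\|u\|_2^2/2$. The coefficient of $\chi_{T\setminus U}$ in $u$ is $2^{-|T|}J_U(g)$. So, at least half of the sum in~(\ref{eqn:parseval}) comes from sets $U$ with $|T|-|U|>j$. There are at most $2^{|T|}$ such sets, and one of them has $J_U(g)^2\geq\sigma(T)/2$. For this $U$,
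\[
\sigma(U)\geq\frac{\sigma(T)}{2n},\qquad
\theta(U)\leq\theta(T)-j-1\leq\min\Bigl\{\frac34\theta(T),\ \theta(T)-1\Bigr\}.
\]

Start from $S$, for which $\theta(S)<R$, and repeat this step until $\theta$ is negative. This takes at most $\lceil\log_{4/3}R\rceil+1\leq3\log R+2$ steps. The final set $T$ satisfies $|T|<\log(4n)$ and $\sigma(T)\geq(2n)^{-2-3\log R}\sigma(S)$. By~(\ref{eqn:parseval}), some $U\subseteq T$ has $J_U(g)^2\geq\sigma(T)$. The result follows from $\sigma(S)\geq\max_zg_S(z)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unique}]
Suppose that $f=\mu-\mu'$ is non-zero. By Lemma~\ref{lem:moment}, we can choose $x$ and $S$ as in Lemma~\ref{lem:isolate}. Let
\[
q=6\log L,\qquad
a=\Bigl\lceil\sqrt{(L\log L)/h}\,\Bigr\rceil,\qquad
b=\Bigl\lceil\frac{(1+q)L}a+2hq\Bigr\rceil .
\]
Put $g(y)=f(y)\rho(x,y)^{2h+b}$. Let $g'(y)=g(y)$ if $|\rho(x,y)|\geq2^{-a}$, and let $g'(y)=0$ otherwise. Since $f$ is integer valued, Lemma~\ref{lem:moment} shows that $g'$ has at most $n=4^{ha}W$ non-zero values. It also shows that
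\begin{equation}\label{eqn:tail}
\sum_y|g(y)-g'(y)|\leq2^{-ab}W .
\end{equation}

By the choice of $x$ and $S$, we have $|g'_S(x_S)|\geq|f(x)|-1/2\geq1/2$. Also, $1+\frac32\log(5L^2)\leq q$ because $L\geq4$. Hence, Lemma~\ref{lem:descent} gives a set $U$ with
\[
|U|<\log W+2ha+2,\qquad |J_U(g')|\geq\tfrac12(2n)^{-q}.
\]
Now, $2W<2^L$ and $ab\geq L+q(L+2ha)$. Consequently,
\[
2^{-ab}W<\tfrac12\,2^{-q(L+2ha)}\leq\tfrac12(2n)^{-q},
\]
and~(\ref{eqn:tail}) implies $J_U(g)\neq0$. This says that $f$ is not orthogonal to $\rho(x,\cdot)^{2h+b}\chi_U$. The degree of this function is at most
\[
2h+b+\log W+2ha+2\leq\log W+8.5\sqrt{hL\log L}+12h\log L+4h+3\leq r^*,
\]
where we used $1+q\leq6.5\log L$ and $\log L\geq2$. This contradicts the hypothesis. The estimate for $r^*$ follows from $\log W\leq L\leq\ell+O_t(1)$.
\end{proof}

\section{A method for finding a small symmetric formulation}\label{sec:method}

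We now bound the number of constraints as well as the number of variables.

\begin{thm}\label{thm:compact}
For all $N$ and all $k\geq t\geq2$, there is an explicit symmetric formulation of $\oa$ with $V(k,\ell)^{O_t(1)}$ variables and constraints. For fixed $t$, it can be written down in time polynomial in $V(k,\ell)$ and $\log N$.
\end{thm}

\begin{cor}\label{cor:poly}
For fixed $t\geq2$ and $c>0$, the $\oa$ with $N\leq ck^{\lfloor t/2\rfloor}$ have symmetric formulations of size polynomial in $k$. This includes the $\mathrm{OA}(N,N-1,2,2)$, whose OD-equivalence classes are the equivalence classes of Hadamard matrices of order $N$.
\end{cor}

The constraints must decide whether given numbers are the low order $J$-characteristics of an array. They cannot simply list its rows, since an ordering of the rows would destroy either the bijection or the symmetry. We use matrix ranks instead.

Let $\vv_x=(\phi(x))_{\phi\in\CC_d}$ for $x\in\Omega$. Call $\Gamma\subseteq\Omega$ \emph{independent} if the vectors $\vv_x$, $x\in\Gamma$, are linearly independent. Equivalently, every real function on $\Gamma$ is the restriction of an element of $P_d$. The proof of Theorem~\ref{thm:unique} used integrality, so independence needs its own argument.

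\begin{lem}\label{lem:indep}
If $\mu,\mu'\in\OO$, then the support of $\mu+\mu'$ is independent.
\end{lem}
\begin{proof}
Let $f\neq0$ be a real function that vanishes outside this support. We must show that $f$ is not orthogonal to $P_d$. Scale $f$ so that $\max|f|=|f(x)|=1$, and let $w(y)=|f(y)|^{1/L}\rho(x,y)^{2h}$. For a subcube $Q$ on which $w$ is not identically zero, let
\[
\Phi(Q)=\frac{\sum_{y\in Q}w(y)}{\max_{y\in Q}w(y)}\geq1 .
\]
Lemma~\ref{lem:moment} and $w(x)=1$ give $\Phi(\Omega)\leq W$.

Let $z$ maximize $w$ on $Q$, and suppose that $w(y)\geq w(z)/2$ for another point $y\in Q$. Split $Q$ along a coordinate in which $y$ and $z$ differ. If the half containing $y$ has at most one third of the weight of $Q$, then its value of $\Phi$ is at most $\frac23\Phi(Q)$. Otherwise, the same bound holds for the half containing $z$.

Starting from $\Omega$, after at most $\log_{3/2}W\leq2L$ such steps we reach a subcube $Q$ with $\Phi(Q)\leq W$ in which $w(y)<w(z)/2$ for every point $y$ other than the maximizer $z$. Then
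\[
\sum_{y\in Q\setminus\{z\}}w(y)^L\leq\Bigl(\frac{w(z)}2\Bigr)^{L-1}W\,w(z)<w(z)^L .
\]
Since $w^L=|f|\rho(x,\cdot)^{2hL}$, we get $\sum_{y\in Q}f(y)\rho(x,y)^{2hL}\neq0$. The product of $\rho(x,\cdot)^{2hL}$ and the indicator of $Q$ has degree at most $2hL+2L=d$.
\end{proof}

Let $u=(u_\phi)_{\phi\in\CC_{4d}}$ be a real vector with $u_{-\phi}=-u_\phi$. It defines a linear functional $\Lambda$ on $P_{4d}$ by $\Lambda(\phi)=u_\phi$. For $a\in\{d,2d\}$ and $j\in\{1,\ldots,N\}$, define the symmetric matrices
\[
\M_a=\bigl(u_{\phi\psi}\bigr)_{\phi,\psi\in\CC_a},\qquad
\F_j=\bigl(u_{\phi\psi}\,u_{\phi'\psi'}-j\,u_{\phi\phi'\psi\psi'}\bigr)_{(\phi,\phi'),(\psi,\psi')\in\CC_d\times\CC_d}.
\]
The next lemma is a form of the flat extension theorem of Curto and Fialkow~\cite{CF}; see also~\cite{LM}. We include a proof for the cube.

\begin{lem}\label{lem:flat}
If $\rank\M_d=\rank\M_{2d}$, then there exist an independent set $\Gamma$ and non-zero real numbers $w_x$, $x\in\Gamma$, such that
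\begin{equation}\label{eqn:atoms}
\Lambda(p)=\sum_{x\in\Gamma}w_xp(x)\quad\text{for all }p\in P_{4d}.
\end{equation}
\end{lem}
\begin{proof}
Let $\HH$ be the quotient of $P_{2d}$ by the radical of the bilinear form $\Lambda(pq)$. Write $[p]$ for the class of $p$. The induced form $\langle[p],[q]\rangle=\Lambda(pq)$ is non-degenerate, and $\dim\HH=\rank\M_{2d}$. The image of $P_d$ has dimension at least $\rank\M_d$, so it is all of $\HH$.

Let $z_i=\chi_{\{i\}}$, and put $Z_i[p]=[z_ip]$ for $p\in P_{2d-1}$. If $[p]=0$, then $\Lambda(z_ipq)=0$ for all $q\in P_d$, and hence $[z_ip]=0$. So, $Z_i$ is a well-defined operator on $\HH$. Taking representatives in $P_d$ and using $d+1\leq2d-1$ shows that the $Z_i$ are commuting self-adjoint involutions. Therefore, $\HH$ is an orthogonal direct sum of joint eigenspaces $\HH_x$, $x\in\Omega$, where $Z_i$ acts on $\HH_x$ as $x_i$.

Write $[1]=\sum_x\xi_x$ with $\xi_x\in\HH_x$, and let $\Gamma=\{x\ |\ \xi_x\neq0\}$. Induction on the degree of a monomial gives $[p]=\sum_{x\in\Gamma}p(x)\xi_x$ for $p\in P_{2d}$. Thus, the $\xi_x$ with $x\in\Gamma$ form an orthogonal basis, and $w_x=\langle\xi_x,\xi_x\rangle\neq0$ by non-degeneracy. We obtain $\Lambda(pq)=\sum_xw_xp(x)q(x)$ for $p,q\in P_{2d}$. These products span $P_{4d}$, which proves~(\ref{eqn:atoms}). Finally, $\Gamma$ is independent because $P_d$ maps onto $\HH$.
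\end{proof}

The matrices $\F_j$ are used to force the weights $w_x$ to be positive integers.

\begin{lem}\label{lem:criterion}
The map $\mu\mapsto(J_\phi(\mu))_{\phi\in\CC_{4d}}$ is a bijection from $\OO$ to the set of integer vectors $u$ that satisfy
\begin{equation}\label{eqn:linear}
u_{-\phi}=-u_\phi,\quad -N\leq u_\phi\leq N,\quad u_1=N,\quad
u_\psi=0\ \text{ for }\psi\in\CC_t\setminus\{\pm1\},
\end{equation}
and, with $\kappa=\rank\M_d$,
\begin{equation}\label{eqn:ranks}
\rank\M_{2d}=\kappa,\qquad\sum_{j=1}^N\bigl(\kappa^2-\rank\F_j\bigr)=\kappa .
\end{equation}
\end{lem}
\begin{proof}
First, suppose that~(\ref{eqn:atoms}) holds with $\Gamma$ independent and all $w_x\neq0$. Then $\M_d=\sum_xw_x\vv_x\vv_x^\top$ has rank $|\Gamma|$, and so does $\M_{2d}$ by the same reasoning. Moreover,
\[
\F_j=\sum_{x\neq y}w_xw_y(\vv_x\otimes\vv_y)(\vv_x\otimes\vv_y)^\top
+\sum_xw_x(w_x-j)(\vv_x\otimes\vv_x)(\vv_x\otimes\vv_x)^\top ,
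\]
where $x$ and $y$ range over $\Gamma$. The vectors $\vv_x\otimes\vv_y$ are linearly independent. Hence, $\kappa^2-\rank\F_j$ is the number of $x\in\Gamma$ with $w_x=j$. It follows that~(\ref{eqn:ranks}) holds if and only if every $w_x$ lies in $\{1,\ldots,N\}$.

By Lemma~\ref{lem:indep}, this applies to each $\mu\in\OO$ with $w_x=\mu(x)$. So, the image of $\mu$ satisfies~(\ref{eqn:ranks}), and it satisfies~(\ref{eqn:linear}) by~(\ref{ilp:freq}). Conversely, let $u$ satisfy~(\ref{eqn:linear}) and~(\ref{eqn:ranks}). Lemma~\ref{lem:flat} gives weights $w_x$, and they are positive integers by the previous paragraph. Extended by zero to $\Omega$, they satisfy~(\ref{ilp:freq}) by~(\ref{eqn:linear}). Finally, if $\mu$ and $\mu'$ have the same image, then $\sum_x(\mu(x)-\mu'(x))\vv_x=\mathbf0$, and Lemma~\ref{lem:indep} gives $\mu=\mu'$.
\end{proof}

Gaussian elimination chooses pivots, which breaks symmetry. Method~\ref{meth:ILP} therefore computes ranks by Le Verrier's recursion. Dawar and Wilsenach~\cite{DW} use Le Verrier's method in the same way to compute determinants by symmetric circuits.

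\begin{meth}[Constructing a symmetric formulation]\label{meth:ILP}\leavevmode
\begin{enumerate}
\item \textbf{Input} $N,k,t$.
\item \textbf{Set} $D_0:=4V(k,d)^2$, $\alpha:=(2N^2D_0)^2$, and $\beta:=\lceil D_0\log(2\alpha)\rceil+1$.
\item \textbf{Introduce} integer unknowns $u_\phi$, $\phi\in\CC_{4d}$, subject to~(\ref{eqn:linear}).
\item\label{step:rank} For each $\Y\in\{\M_d,\M_{2d},\F_1,\ldots,\F_N\}$, let $D$ be its order. \textbf{Introduce} new integer unknowns for the entries of $D\times D$ matrices $\Y,\A,\X_0,\ldots,\X_D$ and for scalars $a_i,b_i$, $1\leq i\leq D$. \textbf{Impose} the equations that define $\Y$ in terms of $u$, the equations $\A=\Y^2$ and $\X_0=\I$, and, for $1\leq i\leq D$,
\[
ia_i=\tr(\A\X_{i-1}),\quad \X_i=a_i\I-\A\X_{i-1},\quad
0\leq b_i\leq1,\quad b_i\leq a_i\leq2^\beta b_i .
\]
\item\label{step:impose} \textbf{Impose}~(\ref{eqn:ranks}), with each rank replaced by the corresponding sum $b_1+\cdots+b_D$.
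\item\label{step:bits} \textbf{Replace} each unknown by $-2^\beta+\sum_{i=0}^\beta2^i\gamma_i$, using new binary variables $\gamma_i$ for each.
\item\label{step:products} For each unordered pair of distinct binary variables $\gamma,\gamma'$ from Step~\ref{step:bits}, \textbf{introduce} a binary variable $\eta$ with $\eta\leq\gamma$, $\eta\leq\gamma'$, and $\eta\geq\gamma+\gamma'-1$. \textbf{Replace} $\gamma\gamma'$ by $\eta$ and $\gamma^2$ by $\gamma$ in all constraints.
\item \textbf{Output} the resulting ILP with objective function $0$.
\end{enumerate}
\end{meth}

\begin{lem}\label{lem:method}
Method~\ref{meth:ILP} produces a symmetric formulation of $\oa$. Its running time and the bit size of its output are $(N\,V(k,d))^{O(1)}$.
\end{lem}
\begin{proof}
Fix an integer vector $u$ that satisfies~(\ref{eqn:linear}). The equations in Step~\ref{step:rank} determine $\Y$, $\A$, $a_i$, and $\X_i$ uniquely. With $a_0=1$, they give $\X_i=\sum_{j=0}^i(-1)^ja_{i-j}\A^j$. By Newton's identities, $a_i$ is the $i$th elementary symmetric function of the eigenvalues of $\A$. Since $\A$ is an integer matrix, all these values are integers.

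The matrix $\A=\Y^2$ is positive semidefinite and has the same rank as $\Y$. Hence, $a_i\geq1$ for $i\leq\rank\Y$, and $a_i=0$ otherwise. We have $D\leq D_0$, and the entries of $\Y$ are at most $2N^2$ in absolute value. So, $\A$ has spectral norm at most $\alpha$, and $a_i\leq\binom Di\alpha^i$. It follows that every unknown is at most $(2\alpha)^{D_0}<2^\beta$ in absolute value. The $b_i$ are therefore uniquely determined, and their sum is $\rank\Y$.

By Lemma~\ref{lem:criterion}, the integer solutions after Step~\ref{step:impose} are in bijection with $\OO$. All constraints at this point have degree at most two. Steps~\ref{step:bits} and~\ref{step:products} make them linear, and the values of the new variables are uniquely determined by those of the old unknowns.

Since $d$ is even, $G$ permutes $\CC_d$, $\CC_{2d}$, and $\CC_{4d}$. Let it act on the indices of $u$ and simultaneously on the row and column indices of every matrix, and let it fix each $a_i$ and $b_i$. This permutes the constraints up to Step~\ref{step:impose}, because $G$ preserves $\CC_t$, products, negation, and the constant function $1$. The action extends to the binary variables by keeping the position of each digit, and then to pairs of binary variables. By~(\ref{eqn:equiv}), the bijection with $\OO$ commutes with $G$.

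Finally, there are $O(ND_0^3)$ unknowns after Step~\ref{step:impose}, and $\beta=O(D_0\log(ND_0))$. This gives the size and time bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
If $\ell>k$, then $V(k,\ell)=2^k$, and we use ILP~(\ref{ilp:freq}). Otherwise, $V(k,\ell)\geq\max\{k,2^{\ell-1}\}$, so $N\leq2^\ell k^h\leq2V(k,\ell)^{h+1}$. For non-negative integers $a$ and $b$, a set of size at most $a+b$ is a union of sets of sizes at most $a$ and at most $b$. Hence,
\begin{equation}\label{eqn:submult}
V(k,a+b)\leq V(k,a)V(k,b).
\end{equation}
As $d=O_t(\ell)$, this gives $V(k,d)\leq V(k,\ell)^{O_t(1)}$. Now apply Lemma~\ref{lem:method}.
\end{proof}

Corollary~\ref{cor:poly} follows because $\ell$ is bounded under its hypothesis.

\section{The least number of variables in a symmetric formulation}\label{sec:lower}

Our lower bound holds in a wider setting than that of Definition~\ref{def:sym}. It uses neither integrality nor the form of the constraints, and it allows an array to have several solutions.

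\begin{defn}
An \emph{encoding of multiplicity at most $m$} of $\OO$ in $\mathbb R^n$ consists of an action of $\Giso$ on $\mathbb R^n$ by affine maps, an invariant set $X\subseteq\mathbb R^n$, and a surjection $\pi:X\to\OO$ that commutes with $\Giso$ and has at most $m$ points in each fiber.
\end{defn}

\begin{thm}\label{thm:lower}
Let $r\geq t$ be an integer with $2(r+1)\leq k$. Suppose that an $\mathrm{OA}(N_0,k-r-1,2,t)$ exists and that $2^rN_0$ divides $N$. Then every encoding of $\OO$ in $\mathbb R^n$ of multiplicity at most $m$ satisfies
\[
n\geq\binom kj,\quad\text{where }\ j=\left\lceil\frac{r+1}{1+\lfloor\log m\rfloor}\right\rceil .
\]
In particular, $\nu(N,k,t)\geq\binom k{r+1}$.
\end{thm}

We first construct the array that forces this bound. For $1\leq i\leq r+1$, let $\varepsilon_i\in\Giso$ change the signs of columns $2i-1$ and $2i$. Let $K\cong\mathbb F_2^{r+1}$ be the group generated by the $\varepsilon_i$. Let $H$ be its subgroup of products of an even number of them.

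\begin{lem}\label{lem:array}
Under the hypotheses of Theorem~\ref{thm:lower}, there exists $\mu\in\OO$ whose stabilizer in $K$ is $H$. The distinct frequency vectors $\mu$ and $\varepsilon_1\mu$ have the same $J$-characteristics of all orders at most $r$.
\end{lem}
\begin{proof}
By repeating rows, we obtain an $\mathrm{OA}(N/2^r,k-r-1,2,t)$. For each of its rows $z$ and each $y\in\{-1,1\}^{r+1}$ with $y_1\cdots y_{r+1}=1$, form the row
\[
(y_1,\ y_1z_1,\ \ldots,\ y_{r+1},\ y_{r+1}z_{r+1},\ z_{r+2},\ \ldots,\ z_{k-r-1}).
\]
Let $\mu$ be the frequency vector of these $N$ rows.

The product of the columns in a set $S$ is $\chi_T(y)\chi_U(z)$, where $T$ is the set of $i\leq r+1$ with $|S\cap\{2i-1,2i\}|=1$, and $|T|,|U|\leq|S|$. Let $1\leq|S|\leq t$. If $T\neq\emptyset$, then the sum over $y$ vanishes because $|T|\leq r$. If $T=\emptyset$, then $U\neq\emptyset$, and the sum over $z$ vanishes. Hence, $\mu\in\OO$.

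The operation $\varepsilon_i$ replaces $y_i$ by $-y_i$. So, $H$ fixes $\mu$. An element of $K\setminus H$ changes the product of columns $1,3,\ldots,2r+1$ from $1$ to $-1$ in every row, so it does not fix $\mu$. Finally, a set $S$ with $|S|\leq r$ is disjoint from $\{2i-1,2i\}$ for some $i\leq r+1$. Then $J_S(\mu)=J_S(\varepsilon_i\mu)=J_S(\varepsilon_1\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The barycenter of an orbit is fixed by $\Giso$. After moving the origin there, the action is linear. The sign changes $\varepsilon\in\{-1,1\}^k$ act as commuting involutions. Hence,
\[
\mathbb R^n=\bigoplus_{S\subseteq[k]}E_S,\qquad
E_S=\{\xi\ |\ \varepsilon\xi=\chi_S(\varepsilon)\xi\text{ for all }\varepsilon\}.
\]
Column permutations permute the spaces $E_S$ with a given $|S|$ transitively. So, $E_S\neq\{0\}$ implies $n\geq\binom k{|S|}$.

Let $\mu$ be as in Lemma~\ref{lem:array}, and choose $\xi\in X$ with $\pi(\xi)=\mu$. The stabilizer $H'$ of $\xi$ in $K$ is contained in $H$. The $H$-orbit of $\xi$ lies in $\pi^{-1}(\mu)$, so $[H:H']\leq m$. Therefore, the orthogonal complement $H'^\perp\subseteq\mathbb F_2^{r+1}$ has dimension at most $1+\lfloor\log m\rfloor$. It contains the all ones vector because $H'\leq H$.

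Write $\xi=\sum_S\xi_S$ with $\xi_S\in E_S$. Let $\tau(S)\in\mathbb F_2^{r+1}$ have $i$th entry $|S\cap\{2i-1,2i\}|$ modulo $2$. An element of $K$ fixes $\xi$ if and only if it is orthogonal to $\tau(S)$ whenever $\xi_S\neq0$. Thus, these vectors $\tau(S)$ span $H'^\perp$, and the all ones vector is a sum of at most $1+\lfloor\log m\rfloor$ of them. One of them has at least $j$ non-zero entries. The corresponding set $S$ contains exactly one element from each of at least $j$ disjoint pairs. Hence, $j\leq|S|\leq k-j$ and $n\geq\binom k{|S|}\geq\binom kj$.

A symmetric formulation is an encoding of multiplicity $1$, which gives the last statement.
\end{proof}

\begin{rem}
A finding of~\cite{GBR} is that slack variables can turn hidden symmetries into permutations of variables. This cannot beat Theorem~\ref{thm:lower}. Suppose that an ILP in $n$ variables becomes a symmetric formulation after slack variables and redundant constraints are added. The affine hull of its solutions still has dimension at most $n$, and $\Giso$ acts affinely on this hull. So, the theorem bounds $n$ itself.
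\end{rem}

\begin{rem}
Some restriction on multiplicity is necessary, since the $Nk$ entries of an array with ordered rows form an encoding of multiplicity at most $N!$. Under the hypotheses of Theorem~\ref{thm:lower}, any encoding of polynomial dimension must have repeated solutions once $r$ is large. Indeed, if $n\leq k^c$ for a fixed positive integer $c$ and $k$ is large, then $j\leq c$ and hence $m\geq2^{(r+1)/c-1}$.
\end{rem}

We can now prove~(\ref{eqn:main}). We use the orthogonal arrays obtained from dual BCH codes~\cite{ABI}: if $2h+1\leq2^a-1$, then an $\mathrm{OA}(2^{ha+1},2^a-1,2,2h+1)$ exists. Take $a=\lfloor\log k\rfloor+1$ and delete columns. For $k>t$, this gives an $\mathrm{OA}(N_0,k,2,t)$ in which $N_0$ is a power of $2$ and $N_0\leq2(2k)^h$.

\begin{thm}\label{thm:main}
Fix $t\geq2$, and let $k\to\infty$ and $\ell\to\infty$. Then $\nu(N,k,t)\leq V(k,\ell)^{1+o(1)}$. If $N$ runs through powers of $2$, then
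\[
\nu(N,k,t)=V(k,\ell)^{1+o(1)} .
\]
\end{thm}
\begin{proof}
For integers $1\leq a\leq k$, we have $\max\{2,k/a\}^a\leq V(k,a)\leq(ek/a)^a$. Hence, $\log V(k,a)=\Theta(a\log(2k/a))$. It follows that $k=V(k,\ell)^{o(1)}$, and that
\begin{equation}\label{eqn:small}
V(k,a)=V(k,\ell)^{o(1)}\quad\text{if $\ell\leq k$ and $a=o(\ell)$}.
\end{equation}

For the upper bound, ILP~(\ref{ilp:freq}) suffices when $\ell>k$. Assume $\ell\leq k$, and let $r_0$ be the least even integer with $r_0\geq r^*$. Represent $\mu\in\OO$ by the binary digits of the numbers $N+J_\phi(\mu)$, $\phi\in\CC_{r_0}$. This uses
\[
n=2V(k,r_0)\bigl(\lfloor\log N\rfloor+2\bigr)
\]
binary variables, which $G$ permutes. The representation commutes with $G$ by~(\ref{eqn:equiv}), and it is injective by Theorem~\ref{thm:unique}. Its image $X$ is the set of $\xi\in\{0,1\}^n$ that satisfy
\[
\sum_{i:\,\gamma_i=0}\xi_i+\sum_{i:\,\gamma_i=1}(1-\xi_i)\geq1\quad\text{for all }\gamma\in\{0,1\}^n\setminus X .
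\]
These constraints are permuted by $G$, so $\nu(N,k,t)\leq n$. Since $r_0\leq\ell+o(\ell)$ and $\log N=O_t(k)$, inequality~(\ref{eqn:submult}) and equation~(\ref{eqn:small}) give $n\leq V(k,\ell)^{1+o(1)}$.

For the lower bound, let $N$ be a power of $2$, and define $r$ by
\begin{equation}\label{eqn:r}
r+1=\min\bigl\{\lfloor\ell\rfloor-h,\ \lfloor k/2\rfloor\bigr\}.
\end{equation}
Eventually, $r\geq t$ and $N=2^\ell k^h$. With $N_0$ as above, $2^rN_0\leq2^{\ell-h-1}\cdot2(2k)^h=N$. Both $2^rN_0$ and $N$ are powers of $2$, so the first divides the second. Theorem~\ref{thm:lower} gives
\[
\nu(N,k,t)\geq\binom k{r+1}\geq\frac{V(k,r+1)}k\geq\frac{V(k,\ell)}{k\,V(k,h)} .
\]
The last inequality follows from~(\ref{eqn:submult}) if $r+1=\lfloor\ell\rfloor-h$, and from $V(k,\lfloor k/2\rfloor)\geq2^{k-1}$ otherwise. The denominator is $k^{O_t(1)}=V(k,\ell)^{o(1)}$.
\end{proof}

\begin{rem}
Let $N$ be a power of $2$ and $t+h+1\leq\ell\leq k/2$. Apply Lemma~\ref{lem:array} with $r$ as in~(\ref{eqn:r}). It gives two distinct elements of $\OO$ with the same $J$-characteristics up to order $\lfloor\ell\rfloor-h-1$. So, in this range, the order in Theorem~\ref{thm:unique} is best possible up to $O_t(\sqrt{\ell\log\ell})$.
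\end{rem}

\section{Conclusion}\label{sec:conclusion}

We have bounded how far the $2^k$ variables used in~\cite{GBR} can be reduced while keeping the whole group and one solution per frequency vector. Fix $t\geq2$, and let $k\to\infty$ with $N$ a power of $2$. For a constant $c$, Theorems~\ref{thm:compact} and~\ref{thm:main} give
\[
\nu(N,k,t)=
\begin{cases}
k^{O(1)}&\text{if }N=O(k^h),\\
k^{(c-h+o(1))\log k}&\text{if }N=k^{c+o(1)}\text{ and }c>h,\\
2^{(H_2(c)+o(1))k}&\text{if }N=2^{(c+o(1))k}\text{ and }0<c\leq1/2,\\
2^{(1+o(1))k}&\text{if }N\geq2^{k/2},
\end{cases}
\]
where $H_2$ is the binary entropy function. Thus, for such $N$, the frequency vector formulation is optimal up to a factor $2^{o(k)}$ exactly when $N\geq2^{(1/2-o(1))k}$.

These results are asymptotic. The polynomial in Lemma~\ref{lem:method} has high degree, and we have not studied the strength of the LP relaxation. We claim no speedup for the cases computed in~\cite{GBR,Bul26}.

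Three questions remain. Theorem~\ref{thm:lower} needs a large power of $2$ to divide $N$, and we do not know whether~(\ref{eqn:main}) holds for all $N$ for which an $\oa$ exists. We also do not know whether the numbers of variables and constraints can both be $V(k,\ell)^{1+o(1)}$. Finally, we have not treated arrays with more than two symbols.

\end{document}
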